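# Using the Cosine Measure to Obtain a Shorter Proof of the QrMads Validity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The aim of this paper is to give a short proof of the theorem of Van Dyke and Asaki that QrMads is a valid instance of Mesh Adaptive Direct Search (Mads) in dimension $n\ge2$. QrMads polls along the columns of an orthogonal matrix after scaling and rounding them. Every unit vector has an inner product of size at least $1/\sqrt n$ with one of the unrounded columns. We observe that the condition QrMads places on its mesh keeps the relative rounding error of each column below this same number. A single inequality then shows that both the sets of poll directions and their limits span positively, with no singular values, determinants, or division into cases. The algorithm and its constants are unchanged, and, as in the original, the density of the directions relies on bounded iterates. The same inequality shows that the cosine measure of the poll directions always exceeds $1/(3n^{3/2})$.

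**Keywords** Mesh adaptive direct search (Mads) algorithms · Positive spanning sets · Cosine measure

## 1 Introduction

In [1], Audet and Dennis proposed Mesh Adaptive Direct Search (Mads) for minimizing a possibly nonsmooth function under black-box constraints. Unlike pattern search [2], Mads can poll in a set of directions that becomes dense in the unit sphere. Its convergence theory applies to a particular rule for choosing directions once a short list of properties has been checked. This was done for LtMads in [1, 3] and for OrthoMads in [4].

Van Dyke and Asaki [5] introduced a third instance, QrMads, which spreads its directions more evenly by rounding an orthogonal basis obtained from a QR decomposition. Their main result, Theorem 5.1 of [5], states that this instance is valid. Rounding destroys orthogonality, so most of their work goes into showing that the directions span the space and still do so in the limit. They treat the first question with singular values and the second with two separate determinant estimates. Variants, including ones based on a regular simplex, appear in [6, 7]. More recently, Audet et al. [8] placed QrMads within the larger class of adaptive direct search methods, whose stationarity theory takes density of the refining directions as a hypothesis.

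Our purpose is to prove the theorem of [5] with one inequality in place of those three matrix arguments. The constant $\ell_n$ that sets the fineness of the QrMads mesh must satisfy $\sqrt{n^2-n}<2^{2\ell_n+1}$. In [5] this is a condition on the Frobenius norm of a matrix of errors. Written as

$$\frac{\sqrt{n-1}}{2\cdot4^{\ell_n}}<\frac1{\sqrt n},$$

it compares the rounding error of a single vector with the cosine measure of an orthonormal basis and its negatives. The gap between the two sides is the same at every iteration, so it survives passage to a limit.

The ingredients are known. The cosine measure, its value $1/\sqrt n$ for the coordinate directions, and its use in ruling out degenerating direction sets are standard; see Kolda, Lewis, and Torczon [9]. The count of the rounded components comes from [5]. The lattice argument for mesh refinement comes from [1, 2], and the selection of failed iterations from [4]. We prove what we need of each. The only outside result used in the proof is Leopardi's diameter bound for the partitions that QrMads takes as input, which [5] also cites.

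Section 2 lists the properties to be proved. Sections 3 and 4 describe the partition centers and the rounding. In Sect. 5 we state the algorithm and prove the theorem, and in Sect. 6 we compare the proof with the original.

## 2 Mesh Adaptive Direct Search

We consider the problem

$$\min_{x\in\Omega}f(x),\qquad \Omega\subset\mathbb R^n,\quad n\ge2,$$

where $f$ is set to $+\infty$ outside $\Omega$ and the initial point $x_0$ has $f(x_0)<\infty$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S^{n-1}$ for its unit sphere, and we identify a matrix with the set of its columns.

Iteration $k$ has a current point $x_k$, a mesh size $\Delta^m_k$, a poll size $\Delta^p_k$, and a set $D_k$ of poll directions. With the mesh directions $D=[\,I_n\ \ {-I_n}\,]$ used by QrMads, the mesh and the poll set are

$$M_k:=V_k+\Delta_k^m\mathbb Z^n,\qquad P_k:=\{x_k+\Delta^m_kd:d\in D_k\},\tag{1}$$

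where $V_k$ consists of the points evaluated before iteration $k$, and $V_0=\{x_0\}$.

An optional Search evaluates finitely many points of $M_k$. If it finds no value below $f(x_k)$, the Poll looks for one in $P_k$. The iteration *succeeds* if either step finds such a point, which becomes $x_{k+1}$. Otherwise it *fails*, and $x_{k+1}=x_k$.

Theorem 5.1 of [5] consists in verifying the following five properties, drawn from [1, 3].

**Definition 2.1** An instance is *valid* if:

- **(a)** each $D_k$ is a positive spanning set of nonzero vectors;
- **(b)** each $d\in D_k$ is a non-negative integer combination of the columns of $D$;
- **(c)** $\|\Delta^m_kd\|_\infty\le\Delta^p_k$ for each $d\in D_k$;
- **(d)** the normalized poll directions of the failed iterations are dense in $\mathbb S^{n-1}$;
- **(e)** every limit of the sets $\overline D_k:=\{d/\|d\|:d\in D_k\}$ is a positive spanning set.

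Limits in (e) are those of Coope and Price [10]. They are taken column by column along a subsequence.

A standing assumption of [1] is that the iterates remain in a bounded set. It enters [5] through equation (2) of that paper, and we need it only for (d). It cannot simply be dropped: for a nonconstant linear function on $\mathbb R^n$, property (a) implies that no iteration fails.

## 3 Centers of Equal Area Partitions

For $n\ge2$ and $N\ge1$, Leopardi's EQ algorithm [11] covers $\mathbb S^{n-1}$ by $N$ closed regions of equal area, each containing a designated center. He proved [12] that there is a constant $K$, depending only on $n$, such that every region $R$ satisfies

$$\operatorname{diam}R\le KN^{-1/(n-1)}.\tag{2}$$

QrMads takes a sequence of these partitions with $N\to\infty$. It lists their centers as $c_0,c_1,\dots$, one partition after another, in any order within each partition.

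**Proposition 3.1** *Every $w\in\mathbb S^{n-1}$ is the limit of a subsequence of $\{c_j\}$.*

*Proof* As in [5], take from each partition the center of a region containing $w$. These centers tend to $w$ by (2). □

No other property of the centers will be used.

## 4 Rounding a Basis

At iteration $k$, QrMads has a mesh index $\ell_k\in\mathbb Z$ and a center index $t_k\ge0$. It appends a nonsingular $n\times n$ matrix to the column $c_{t_k}$ and computes a QR decomposition of the result. The orthogonal factor has orthonormal columns $q_1,\dots,q_n$. Because the other factor is upper trapezoidal, $q_1=\pm c_{t_k}$.

The construction in [5] fixes a constant $\ell_n$, depending only on the dimension, for which $4^{\ell_n}$ is an integer and $\sqrt{n^2-n}<2^{2\ell_n+1}$. This inequality is equivalent to

$$\rho:=\frac{\sqrt{n-1}}{2\cdot4^{\ell_n}}<\frac1{\sqrt n}.\tag{3}$$

Each $q_i$ is scaled until its largest component has the integer size $\alpha_k:=2^{|\ell_k|}4^{\ell_n}$. Every component is then rounded to a nearest integer:

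$$s_i:=\frac{\alpha_k}{\|q_i\|_\infty},\qquad d_i:=\operatorname{round}(s_iq_i).\tag{4}$$

The poll directions are $D_k:=[\,H_k\ \ {-H_k}\,]$, where $H_k:=[\,d_1\ \cdots\ d_n\,]$. To compare $d_i$ with $q_i$, we undo the scaling and set $r_i:=d_i/s_i$.

**Proposition 4.1** *At every iteration $k$ and for $1\le i\le n$,*

$$\|d_i\|_\infty=\alpha_k\qquad\text{and}\qquad\|r_i-q_i\|\le2^{-|\ell_k|}\rho.\tag{5}$$

*Proof* The components of $s_iq_i$ lie in $[-\alpha_k,\alpha_k]$, and one of them is the integer $\pm\alpha_k$. Rounding fixes that component. It moves each of the others by at most $1/2$ and keeps them in the interval. Hence $\|d_i\|_\infty=\alpha_k$ and $\|d_i-s_iq_i\|\le\sqrt{n-1}/2$. Now divide by $s_i\ge\alpha_k$. □

## 5 The Validity of QrMads

QrMads starts with $\ell_0=0$. It lowers the mesh index by one after a success and raises it by one after a failure. The size parameters are

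$$\Delta^p_k=2^{-\ell_k},\qquad\Delta^m_k=4^{-\max\{\ell_k,0\}}\,4^{-\ell_n},\qquad\text{so that}\quad\alpha_k\Delta^m_k=\Delta^p_k.\tag{6}$$

If no earlier iteration had a smaller poll size, then $t_k=\ell_k$. Otherwise $t_k=1+\max_{i<k}t_i$.

We consider an infinite run. The arguments below hold for every outcome of the random choices, namely the order of the centers and the appended matrices. The following lemma locates the failed iterations needed for density.

**Lemma 5.1** *If the iterates are bounded, then there are failed iterations $k_0<k_1<\cdots$ with $\ell_{k_j}=t_{k_j}=j$ for all $j\ge0$.*

*Proof* Suppose that the mesh index never exceeds some integer $L\ge0$. Each $\Delta^m_k$ is then an integer multiple of $\delta=4^{-L-\ell_n}$, so by (1) and induction all evaluated points lie in $x_0+\delta\mathbb Z^n$. A bounded part of this lattice is finite, and each success strictly lowers $f$. Thus only finitely many iterations succeed, which forces $\ell_k\to\infty$, a contradiction.

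The mesh index therefore starts at $0$, moves by $\pm1$, and is unbounded above. Let $k_j$ be the iteration that first raises it from $j$ to $j+1$. This iteration fails, and no earlier mesh index exceeds $j$, so $t_{k_j}=\ell_{k_j}=j$. □

We can now prove the theorem of Van Dyke and Asaki.

**Theorem 5.1** *QrMads satisfies* (a), (b), (c), *and* (e) *on every run, and* (d) *on every run with bounded iterates. Under the standing assumption of* [1], *it is therefore a valid Mads instance.*

*Proof* We take the five properties in three groups.

- *Properties* (b) *and* (c): The poll directions are integer vectors, which gives (b). By (5) and (6), they are nonzero and satisfy $\|\Delta^m_kd\|_\infty=\Delta^m_k\alpha_k=\Delta^p_k$.

- *Properties* (a) *and* (e): Let $v\in\mathbb S^{n-1}$. Since $\sum_i(v^Tq_i)^2=1$, some $i$ has $|v^Tq_i|\ge1/\sqrt n$. For this $i$, (5) gives $|v^Tr_i|\ge1/\sqrt n-\rho$ and $\|r_i\|\le1+\rho$. Both vectors $\pm r_i/\|r_i\|$ belong to $\overline D_k$, so by (3),

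$$\max_{u\in\overline D_k}v^Tu\ \ge\ \kappa:=\frac{1/\sqrt n-\rho}{1+\rho}\ >\ 0.\tag{7}$$

  As $\kappa$ does not depend on $k$, inequality (7) also holds for every limit of the sets $\overline D_k$. Hence no unit vector is orthogonal to a set $\overline D_k$ or to a limit of these sets. Each such set therefore spans $\mathbb R^n$, and it spans positively because it is closed under negation.

- *Property* (d): At the failed iteration $k_j$ of Lemma 5.1 we have $q_1=\pm c_j$. By (5), one of the vectors $\pm r_1$, which we call $y_j$, satisfies $\|y_j-c_j\|\le2^{-j}\rho$. Given $w\in\mathbb S^{n-1}$, Proposition 3.1 provides a subsequence along which $c_j\to w$. Along it $y_j\to w$, and so the directions $y_j/\|y_j\|\in\overline D_{k_j}$ tend to $w$. □

This completes the verification that [5] carries out before appealing to the convergence theory of [1]. For completeness, we spell out the basic conclusion of that theory, using the argument of [1].

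A *refining subsequence* is a convergent subsequence of iterates at failed iterations along which $\Delta_k^p\to0$. A vector $v$ is *hypertangent* to $\Omega$ at $\hat x$ if $y+hu\in\Omega$ for all $y\in\Omega$ near $\hat x$, all $u$ near $v$, and all small $h>0$. The generalized derivative $f^\circ(\hat x;v)$ is the upper limit of $(f(y+hv)-f(y))/h$ as $y\to\hat x$ and $h\downarrow0$ with $y,\,y+hv\in\Omega$.

**Corollary 5.1** *If the iterates are bounded, then a refining subsequence exists. Suppose that a refining subsequence has limit $\hat x\in\Omega$ and that $f$ is Lipschitz on $\Omega$ near $\hat x$. Then $f^\circ(\hat x;v)\ge0$ for each hypertangent $v$ that is a limit of normalized poll directions along that subsequence. If the whole sequence of iterates converges, this holds for every hypertangent unit vector $v$.*

*Proof* Any convergent subsequence of $\{x_{k_j}\}$ is refining. Let $u_k\in\overline D_k$ tend to $v$ along a refining subsequence, and write the corresponding poll points as $x_k+h_ku_k$. By (c), $0<h_k\le\sqrt n\,\Delta^p_k\to0$, so $x_k+h_ku_k$ and $x_k+h_kv$ are eventually feasible. Failure gives $f(x_k+h_ku_k)\ge f(x_k)$. With $\lambda$ a Lipschitz constant, it follows that

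$$\frac{f(x_k+h_kv)-f(x_k)}{h_k}\ge-\lambda\|u_k-v\|\to0.$$

If the iterates converge, then $\{x_{k_j}\}$ is itself refining. The proof of (d) shows that every unit vector is a limit of its normalized poll directions. □

## 6 Comparison with the Original Proof

Table 1 shows what each step of the original proof has become. We know of no simpler proof of the theorem in the literature than that of [5], although we have not examined the proofs for the variants in [6, 7].

**Table 1** Tools used in the two proofs

| Step | In [5] | Here |
|---|---|---|
| Each $D_k$ spans | Singular values of the scaled orthogonal matrix, the distance to the nearest singular matrix, and a Frobenius bound | (7) |
| Limits span, large $\lvert\ell_k\rvert$ | Lipschitz continuity of the determinant near the orthogonal matrices, and a rounding result from [4] | (7) |
| Limits span, small $\lvert\ell_k\rvert$ | Integrality of $\det H_k$ and bounds on the column lengths | (7) |
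| Density | The rounding result from [4], mesh refinement from [1], and the indexing strategy of [4] | (5) and Lemma 5.1, both proved above |

The saving lies in the first three rows. The density argument follows the original plan, with its cited steps written out.

*Note 6.1* The shorter proof also gives explicit constants. The *cosine measure* of $D_k$ is the minimum over $v\in\mathbb S^{n-1}$ of the left side of (7), so it is at least $\kappa$. The integer $2\cdot4^{\ell_n}$ exceeds $\sqrt{n^2-n}>n-1$, and is therefore at least $n$. Thus $\rho\le\sqrt{n-1}/n\le1/2$, and

$$\kappa\ge\frac23\cdot\frac{\sqrt n-\sqrt{n-1}}{n}>\frac1{3n^{3/2}}.$$

By (5), we may also replace $\rho$ by $2^{-|\ell_k|}\rho$ in (7). The resulting bound tends to the orthogonal value $1/\sqrt n$ as the mesh is refined.

*Note 6.2* The determinant bound in [5] is a consequence of (7). If $\overline H_k$ is $H_k$ with its columns normalized, then (7) gives $\|\overline H_k^{\,T}v\|\ge\kappa$ for all unit $v$. Hence $|\det\overline H_k|\ge\kappa^n$ for all $k$.

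## 7 Conclusions

Van Dyke and Asaki chose the constant $\ell_n$ to keep each rounded matrix nonsingular. Read one column at a time, their condition also keeps the cosine measure above a fixed positive number, so limits of the poll directions need no separate analysis. When the iterates are bounded, the same rounding estimate transfers density from the partition centers to the directions of the failed iterations.

The proof uses the QR decomposition only to complete $\pm c_{t_k}$ to an orthonormal basis, and it uses the partitions only through Proposition 3.1. It therefore applies unchanged to any other orthonormal completion and to any other dense sequence of unit vectors.

## References

1. Audet, C., Dennis, J.E. Jr.: Mesh adaptive direct search algorithms for constrained optimization. SIAM J. Optim. **17**(1), 188–217 (2006)
2. Torczon, V.: On the convergence of pattern search algorithms. SIAM J. Optim. **7**(1), 1–25 (1997)
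3. Audet, C., Custódio, A.L., Dennis, J.E. Jr.: Erratum: mesh adaptive direct search algorithms for constrained optimization. SIAM J. Optim. **18**(4), 1501–1503 (2008)
4. Abramson, M.A., Audet, C., Dennis, J.E. Jr., Le Digabel, S.: OrthoMADS: a deterministic MADS instance with orthogonal directions. SIAM J. Optim. **20**(2), 948–966 (2009)
5. Van Dyke, B., Asaki, T.J.: Using QR decomposition to obtain a new instance of mesh adaptive direct search with uniformly distributed polling directions. J. Optim. Theory Appl. **159**(3), 805–821 (2013)
6. Van Dyke, B.: Directional direct-search optimization methods with polling directions based on equal angle distributions. Ph.D. thesis, Washington State University. https://hdl.handle.net/2376/4697
7. Van Dyke, B.: Equal angle distribution of polling directions in direct-search methods. J. Optim. **2014**, Article ID 619249 (2014)
8. Audet, C., Denorme, T., Diouane, Y., Le Digabel, S., Tribes, C.: Adaptive direct search for blackbox optimization. arXiv:2507.23054 (2025)
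9. Kolda, T.G., Lewis, R.M., Torczon, V.: Optimization by direct search: new perspectives on some classical and modern methods. SIAM Rev. **45**(3), 385–482 (2003)
10. Coope, I.D., Price, C.J.: Frame-based methods for unconstrained optimization. J. Optim. Theory Appl. **107**(2), 261–274 (2000)
11. Leopardi, P.: A partition of the unit sphere into regions of equal area and small diameter. Electron. Trans. Numer. Anal. **25**, 309–327 (2006)
12. Leopardi, P.: Diameter bounds for equal area partitions of the unit sphere. Electron. Trans. Numer. Anal. **35**, 1–16 (2009)
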